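# The Cost of Information Hiding in Correctness and Incorrectness Reasoning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compositional symbolic execution uses specifications from separation logic (SL) for verification and from incorrectness separation logic (ISL) for true bug-finding. Predicates in ISL specifications often expose representation details that SL predicates hide. We ask how much of this exposure is unavoidable when both the predicate and the implementation can be chosen freely.

We answer the question for finite data types, implemented with $w$-bit words and at most $t$ heap writes per call. Let $e(m)$ be the number of bits of the abstract value that $m$ operations can erase, and let $\kappa(\tau)=\max_m(e(m)-\tau m)$. ISL specifications that cover every call must expose at least $\kappa((2w+3)t)$ bits beyond the abstract value. Conversely, if operations fit in $O(1)$ words, then $\kappa(wt)+2$ bits suffice for specifications valid in both logics, using a non-deterministic library with $O(t)$ writes and unrestricted reads. Two further results bound running time. For union–find in worst-case time $O(n^\alpha)$, with $0<\alpha<1$ and logarithmic words, the optimal exposure is $(1-\alpha+o(1))\,n\log n$ bits, whereas SL needs none. A type that can be undone and rebuilt efficiently needs no exposure, given non-determinism, extra space and a constant-factor slowdown. Finally, strictly exact predicates, which can be folded during bug-finding, may require exposure even when nothing is erased. We prove a tight trade-off between writes and exposure for one such type.

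## 1 Introduction

A compositional analysis replaces calls to a library by the library's specifications. These should be *abstract*: they should describe the set or partition that the library maintains, without describing the cells that store it. In separation logic (SL) [19], which is over-approximate (OX), hiding costs nothing at run time. Any correct implementation can be specified by a predicate saying that the heap is some reachable representation of the abstract value.

Incorrectness separation logic (ISL) [18] is under-approximate (UX): every state in a post-condition must be reachable. A predicate that hides the representation therefore promises that all of the hidden representations can occur.

Lööw et al. [11] give a compositional symbolic execution (CSE) engine that uses both kinds of specification. The list predicate in their UX examples, $\mathsf{list}(x;xs,vs)$, exposes the node addresses as well as the values. Their soundness theorem allows a predicate to be folded in UX mode only if it is *strictly exact*, meaning that its parameters determine the heap. Earlier, Maksimović et al. [13] found that some familiar abstract SL specifications are not valid in ISL.

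These observations concern particular code and particular predicates. They leave open whether a library author, free to change both, can always hide the representation without slowing the library down. We show that this is impossible in general, and we determine the price. The *exposure* of a predicate is the number of bits in its out-parameters beyond the abstract value. For finite data types, bounded words and worst-case costs, our contributions are:

1. *a lower bound* on the exposure of ISL specifications that cover every call, in terms of the library's writes and the information its operations erase (Thm. 3);
2. *a matching upper bound* for every type whose operations fit in $O(1)$ words, up to two bits of exposure and a constant factor in writes, with non-determinism allowed and reads not counted (Thm. 7);
3. *a time-preserving transformation* which, given fast undo operations and a rebuilding procedure, produces a non-deterministic library whose specifications expose nothing and are valid in both logics (Thm. 8);
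4. *a tight trade-off for strictly exact predicates* on a type that erases nothing, showing that folding has a price beyond that of ISL validity (Thm. 9).

As an application, we determine the trade-off between running time and exposure for union–find to leading order (Thm. 11). At polylogarithmic time, its predicate must expose $(1-o(1))\,n\log n$ bits, asymptotically as many as the whole parent array.

## 2 Overview: Exposure and Erasure

An *interface* consists of a library, a predicate and specifications. The table shows three kinds of interface and their least exposure for two data types. The union–find entries assume $\log n\le t\le n$, and the non-zero ones hold up to $O(n\log\log n)$. The last entry holds for $t$ up to a small constant times $n/w$.

| Interface | Use in the engine of [11] | Union–find, time $O(t)$ | Register pair, $O(t)$ writes |
|---|---|---|---|
| OX | calls and folds in OX mode | $0$ | $0$ |
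| Exact (EX) | also calls in UX mode | $n\log(n/t)$ | $0$ |
| EX, strictly exact predicate | also folds in UX mode | $n\log(n/t)$ | $\Theta(n/(wt))$ |

**Example.** Consider a stack of up to $n$ words, stored as an array and a size field. Its usual predicate $\mathsf{stack}(x;vs)$ leaves the unused cells arbitrary. If `clear` sets the size to zero, then

$$\{\mathsf{stack}(x;vs)\}\ \ \mathtt{clear}(x)\ \ \{\mathsf{stack}(x;[\,])\}$$

is valid in SL. It is not valid in ISL, because the post-condition includes arrays that do not begin with $vs$. We can repair it by exposing the unused cells, or by having the library zero them. Thm. 3 shows that no predicate or implementation avoids both costs: exposure $k$ and $t$ writes per call must satisfy $k+(2w+3)t\ge nw$.

**Lower Bound.** ISL specifications can be followed backwards from a final heap of our choice. If many abstract values lead to the same final value, they must all have representations close to a few chosen heaps. Only a limited number of heaps are that close.

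**Upper Bound.** We must give every representation all of its required predecessors. We represent a value by a log of operations, which may contain *undo* steps. A call either appends its operation to the log or removes a matching undo step. Any required predecessor is then obtained by appending an undo step.

Two difficulties remain. First, logs must be shortened in the background, and this process must also run backwards without producing invalid representations. Second, an undo step may need more bits than one call can write. We pass the excess to the predicate's out-parameters.

## 3 Libraries and Interfaces

**Language.** We use the language of [11, §3], which has lookup, mutation, allocation, deallocation, non-deterministic choice of a number, conditionals and function calls. A heap is a finite partial map from natural numbers to values or to the marker $\varnothing$ of a freed cell. Allocation may return any unused addresses. The domain of the heap never shrinks.

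A specification is *SL-valid* if every terminating run from its pre-condition ends in its post-condition. It is *ISL-valid* if every state in its post-condition ends some run from its pre-condition. A predicate is *strictly exact* [21] if each of its instances is satisfied by at most one heap.

Logarithms are to base 2. A *word* is a number below $2^w$, where $w\ge1$, and we put $\omega=2w+3$.

**Data Types.** A data type $D$ has a finite set $A$ of abstract values and a finite, non-empty set of operations. Arguments are part of the operation, so $\mathtt{insert}(5)$ is one operation. An operation $o$ takes $a$ to $a\cdot o$ and returns $\mathrm{res}(a,o)$. We extend $a\cdot o$ to sequences of operations. A library provides a call $f_o(\mathtt x)$ for each $o$, where the handle $x$ passed in $\mathtt x$ is fixed.

**Definition 1 (Interface).** An interface for $D$ comprises a library, a predicate $\mathsf{rep}(x;a,g)$ whose *ghost value* $g$ ranges over a finite non-empty set $G_a$, and, for all $a$, $g$ and $o$, a specification of $f_o(\mathtt x)$ with pre-condition $\mathtt x=x\star\mathsf{rep}(x;a,g)$ and success post-condition

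$$\bigvee_i\ \mathsf{rep}(x;a\cdot o,g_i)\star F_i\star \mathtt{ret}=\mathrm{res}(a,o).$$

The error post-condition is false. Writing $R(a,g)$ for the set of heaps satisfying $\mathsf{rep}(x;a,g)$, we require:

- **(I1)** Each post-condition has a disjunct, each $R(a,g)$ is non-empty, and $R(a,g)\cap R(b,g')=\emptyset$ when $a\ne b$.
- **(I2)** A heap in $R(a,g)$ has at most $2^w$ cells, each holding a word, null, or an address in that heap's domain.
- **(I3)** Every run of a call from such a heap terminates.
- **(I4)** Each $F_i$ describes only freed cells and, for some $j\ge0$, is satisfied by every block of $j$ consecutive freed cells.

The interface is *OX* if its specifications are SL-valid, *UX* if they are ISL-valid, and *EX* if both hold.

Condition (I1) makes the specifications cover every call; otherwise, false post-conditions would be trivially ISL-valid. Condition (I4) lets a specification report freed memory without naming its addresses. It admits $\mathsf{emp}$, the assertion $\exists y.\ y\mapsto\varnothing\star y+1\mapsto\varnothing$, and separating conjunctions of such assertions.

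**Costs.** The *exposure* is the least natural number $k$ with $|G_a|\le 2^k$ for all $a$. Exposed addresses count like any other information. The *space* is the largest number of cells in a representation.

The *writes* of a run are its mutations, deallocations and allocated cells. Its *time* is its number of word-RAM steps, with allocation charged per cell. Both are taken in the worst case over operations, representations and non-deterministic choices.

Throughout, $1\le t\le 2^w$. In upper bounds we assume, as usual, that $2^w$ is at least the space and cost of the construction. Our constructions use a fixed block of words at $x$, so their predicates are definable by finite disjunctions. We do not charge for initialising this block.

## 4 Exposure: Lower Bound

**Definition 2 (Erasure).** For $m\ge0$ and $\tau>0$, let

$$e(m)=\log\max_{b\in A,\ |u|=m}\big|\{a: a\cdot u=b\}\big|,\qquad \kappa(\tau)=\max_{m\ge0}\big(e(m)-\tau m\big),$$

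where $u$ ranges over sequences of operations.

Thus $\kappa(\tau)$ is the most by which a burst of operations can exceed an allowance of $\tau$ erased bits per call. It depends only on the data type, and $0\le\kappa(\tau)\le\log|A|$.

**Theorem 3 (UX lower bound).** Every UX interface with at most $t$ writes has exposure at least $\kappa(\omega t)$.

*Proof.* Following a specification backwards from a chosen heap leaves at most $2^{\omega t}$ candidates for the preceding heap. App. A iterates this count. ∎

The library in this theorem may allocate, free and make non-deterministic choices. Its predicate need not be strictly exact, and its specifications need not be SL-valid.

## 5 Exposure: Upper Bound

We first list what our construction needs from a memory layout (§5.1). We build an EX interface from any such layout (§5.2), and then instantiate it for writes (§5.3) and for time (§5.4). Until §5.3, *cost* may mean either measure.

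### 5.1 Undo Operations and Log Layouts

**Definition 4 (Undo operations).** A family of undo operations for $D$ provides operations $o^{-1}_z$ for each operation $o$. At a value $b$, the operation $o^{-1}_z$ either *fails* and leaves $b$ unchanged, or *succeeds* and moves to some $a$ with $a\cdot o=b$. Its result says which happened. Every such $a$ must be obtained by a successful $o^{-1}_z$. We write $D^+$ for $D$ extended with these operations.

The hint $z$ selects a predecessor. It need not select the one that actually occurred.

Let $\Lambda$ be the set of *letters*, which are the possible contents of a fixed number $O(t)$ of cells. Every operation of $D^+$ is denoted by a letter. All other letters, including the all-zero letter, denote skip. A *log* is a sequence of letters.

Fix $N\ge1$ and a surjection $\mathrm{dec}:\Lambda^N\to A$. The value $\mathrm{val}(u)$ of a log with $|u|\ge N$ is obtained by decoding its first $N$ letters and applying the rest. Also fix $c:\Lambda^{4N}\to\Lambda^N$ with $\mathrm{dec}(c(p))=\mathrm{val}(p)$. For $u=pv$ with $|p|=4N$, define

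$$\mathrm{short}(u)=c(p)\,v.$$

This log has the same value as $u$ and is $3N$ letters shorter.

A *log layout of cost $t$* assigns contents $M(u)$ of a fixed block to every log with $|u|\le7N$, such that:

- **(L1)** $M(u)$ holds $|u|$ and $u$ at fixed positions. If $|u|\ge5N$, it also holds $\mathrm{short}(u)$ at fixed positions.
- **(L2)** $M(u)$ can be changed to $M(u\ell)$ (*push*), and back (*pop*), at cost $O(t)$.
- **(L3)** If $|u|>N$, then for any $o$ we can compute $\mathrm{res}(\mathrm{val}(u),o)$, and decide whether the last letter of $u$ is a successful undo operation for $o$. This costs $O(t)$ and leaves $M(u)$ as it was.

### 5.2 The Exact Construction

A *configuration* comprises two logs, each in its own block, and a bit saying which is *live*. The other is *spare*. Let $u$ be the live log, $u'$ the spare log, and $j=|u|-4N$. The configuration has value $\mathrm{val}(u)$. It is *valid* if $1\le j\le3N$ and:

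- **(V1)** if $j\le N$, then $|u'|=7(N-j)$;
- **(V2)** if $j\ge N$, then $u'$ is the prefix of $\mathrm{short}(u)$ of length $2(j-N)$.

As the live log grows, the spare log is first emptied and then rebuilt as a shorter replacement. Condition (V1) does not constrain the letters being discarded, so a backward step may guess them freely.

The procedure $\mathsf{forward}(\ell)$ is:

1. If $j=3N$, exchange the roles of the logs.
2. Push $\ell$ onto the live log.
3. If now $j\le N$, pop seven letters from the spare log. Otherwise, push onto it the next two letters of $\mathrm{short}(u)$.

The procedure $\mathsf{backward}$ is:

1. If $j\le N$, push seven non-deterministically chosen letters onto the spare log. Otherwise, pop two letters from it.
2. Pop the live log.
3. If now $j=0$, test whether $u=\mathrm{short}(u')$. If so, exchange the roles of the logs. If not, revert steps 1 and 2 and fail.

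The call $f_o$ first computes its result by (L3). If the last live letter is a successful undo operation for $o$, it may non-deterministically try $\mathsf{backward}$. If it does not try, or the attempt fails, it runs $\mathsf{forward}(o)$. A wrong guess therefore causes neither an error nor divergence.

**Proposition 5 (Exact construction).** If $D$ has undo operations and a log layout of cost $t$ occupying $S$ cells, then it has an EX interface with exposure $0$, cost $O(t)$ and space $O(S+t)$.

*Proof.* The predicate describes the valid configurations of a given value. App. B shows that $\mathsf{backward}$ is exactly the converse of $\mathsf{forward}$ on these configurations, and derives both validities. ∎

### 5.3 Bounding Writes

An operation with very many predecessors has undo hints that are too long for a letter. We reduce their number by splitting abstract values into ghost copies.

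**Lemma 6 (Ghost values).** Let $D$ have $\Delta$ operations and let $\tau\ge1$ be an integer. There are non-empty sets $G_a$ of size at most $2^{\lceil\kappa(\tau)\rceil+1}$, and transitions $(a,g)\cdot o=(a\cdot o,g')$, such that every pair has at most $4\Delta2^\tau$ predecessors under each operation.

**Theorem 7 (EX upper bound: writes).** Every data type with $2^{O(w)}$ operations has an EX interface with $O(t)$ writes, space $O(t+(\log|A|)/w)$ and exposure at most $\kappa(wt)+2$. If $\kappa(wt)=0$, the exposure is $0$. The library is non-deterministic, and its running time and code size are unrestricted.

*Proof.* Apply Prop. 5 to the type given by Lem. 6. The lemma and the required layout are established in App. C. ∎

Thms. 3 and 7 match up to two bits and a constant factor in $t$. When only writes are counted, erasure is therefore the only obstacle to hiding, and requiring SL-validity as well as ISL-validity costs nothing further at this precision.

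### 5.4 Bounding Time

**Theorem 8 (EX upper bound: time).** Suppose that:

1. $D^+$ has a deterministic word-RAM implementation in a block of $s$ cells with worst-case time $t$, and every value is reachable from its initial value $a_0$;
2. operations and results have encodings of $O(t)$ words, recognisable in time $O(t)$;
3. a deterministic *rebuilding procedure*, run on any reachable representation within that block, outputs in time $Nt$ a sequence of at most $N$ operations leading from $a_0$ to the represented value.

Then $D$ has an EX interface with exposure $0$, worst-case time $O(t)$ and space $O(s+Nt)$. Its library is non-deterministic.

*Proof.* App. C.3 builds a log layout that runs the given implementation and records overwritten cells. Prop. 5 then applies. ∎

## 6 Strictly Exact Predicates

The engine of [11] can call the specifications of §5 in both modes. It cannot in general fold their predicates in UX mode, because they describe many heaps. We now show that this additional ability has its own price.

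The *register pair* has values $(y,z)\in(\mathbb Z/2^n\mathbb Z)^2$. Its eight updates are

$$y\mathrel{+}=2z,\qquad y\mathrel{+}=2z+1,\qquad z\mathrel{+}=2y,\qquad z\mathrel{+}=2y+1$$

and their inverses. Its queries read individual bits. Assume $w\ge\log n$. All operations are injective, so $\kappa=0$, and Thm. 7 gives an EX interface with exposure $0$ and $O(1)$ writes.

**Theorem 9 (Cost of strict exactness).** For the register pair:

1. every OX interface with a strictly exact predicate, exposure $k$ and at most $t$ writes satisfies $t(k+1)\ge n/(108\,\omega)$;
2. for every $t$, there is an EX interface with a strictly exact predicate, $O(t)$ writes and exposure $O(1+n/(wt))$, when reads are not counted.

*Proof.* The updates form an expander, and strict exactness allows only $2^k$ heaps per vertex. App. D shows that these heaps cannot stay close along all edges, and gives the matching construction. ∎

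**Remark 10.** Suppose that an EX interface has a deterministic, allocation-free library, and that some $R(a,g)$ is a singleton. Every instance in its post-conditions is then a singleton too. For the register pair, the instances reached in this way form an interface with a strictly exact predicate, to which Thm. 9 applies. Non-determinism therefore cannot be removed from Thm. 7 for libraries specified from a single initial heap.

## 7 Applications

### 7.1 Union–Find

The values are the partitions of $\{1,\dots,n\}$. The operation $\mathtt{union}(i,j)$ merges two classes, and $\mathtt{same}(i,j)$ tests whether two elements share a class. Union by size gives an OX interface with time $O(\log n)$ and exposure $0$.

**Theorem 11 (Union–find).** Let $\log n\le w=O(\log n)$ and $\log n\le t\le n$.

1. Every UX interface with $O(t)$ writes has exposure at least $n\log(n/t)-O(n\log\log n)$. Every UX interface with exposure $0$ makes $\Omega(n/\log n)$ writes.
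2. There is an EX interface with a deterministic library, a strictly exact predicate, time $O(t)$, space $O(n)$ and exposure at most $n\log(n/t)+O(n)$.

*Proof.* The first part follows from Thm. 3. For the second, we store small classes canonically and expose how larger ones were assembled. Details are in App. E. ∎

### 7.2 Ordered Sets and Priority Queues

**Corollary 12 (Ordered sets).** Sets of at most $n$ words, with insertion, deletion, membership and extraction of the minimum, have an EX interface with exposure $0$, worst-case time $O(\log n)$ and space $O(n\log n)$. Insertion into a full set and extraction from an empty set have no effect. The library is non-deterministic.

*Proof.* Use a balanced search tree stored in an array. A predecessor of a set differs from it in at most one key, which the hint names. Whether that change gives a predecessor can be decided from the size, the minimum and a constant number of membership tests. Undo operations thus take time $O(\log n)$. The rebuilding procedure lists the keys as insertions. Apply Thm. 8 with $N=n$. ∎

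## 8 Related Work

**Abstraction in UX Reasoning.** Exact separation logic [13] is the closest work. It distinguishes hiding information from losing it, proves abstract exact specifications, and shows, for example, that a standard specification of list insertion is not UX-valid. The strict-exactness condition on folding is from [11]. Later CSE theories treat general memory models [12] and their modular construction [3]; the latter has an OX-only folding action. We know of no earlier result that relates ISL-validity to the cost of all implementations of a data type.

**History Independence.** In an EX interface with exposure $0$, the set of heaps reachable from the predicate for the initial value depends only on the current value. This is an analogue of weak history independence [14, 15] that concerns sets rather than distributions. We make no privacy claim for our constructions. A strictly exact predicate with exposure $0$ gives a unique representation, which is closely tied to strong history independence [7]. Lower bounds for that notion are known in pointer and comparison models [2, 5]. Naor and Teague [15] give a history-independent union–find structure; Thm. 11 concerns worst-case cost and does not exclude good amortised cost. Wu [20] proves last-insertion bounds that weaken with the number of physical states representing the same content, which is related to the case $m=1$ of our count.

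**Techniques.** Thm. 3 is a counting argument in the spirit of Landauer [9]. Recording and uncomputing a history is due to Bennett [4], and background rebuilding is a standard technique [17]. Prop. 5 combines them so that every discarded history can be regenerated by a short, safe sequence of guesses. Lem. 6 adapts state splitting by approximate eigenvectors from constrained coding [1]. For $k=0$, the lower bound in Thm. 9 follows from the classical argument that expanders do not embed in $\ell_1$ [10]; its content is the dependence on $k$. The kernel in its proof is familiar from lower bounds for locality-sensitive hashing [16].

## 9 Conclusions

Abstract ISL specifications constrain the efficiency of the code that satisfies them. For finite data types with word-sized operations, the trade-off between exposure and worst-case writes is governed by one function, $\kappa$. For union–find, the lower bound is attained to leading order even when all running time is counted. Strictly exact predicates can require further exposure that erasure does not explain.

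We have not characterised the optimal exposure for every type when reads are charged, or when the predicate must be strictly exact. Both questions remain open here.

## A Lower Bound: Proof of Theorem 3

**Nearby Heaps.** For a representation $h$, let $\Omega(h)$ consist of $\mathrm{dom}(h)$ and the $t$ addresses directly above it, starting at $0$ if $h$ is empty. Then $|\Omega(h)|\le2^{w+1}$.

An *edit* chooses an address in $\Omega(h)$ and either makes it absent or sets it to a word, null or an element of $\Omega(h)$. There are at most $2^{w+1}\cdot2^{w+2}=2^\omega$ edits. Let $\mathrm{Near}(h)$ be the set of heaps obtained from $h$ by at most $t$ edits. Shorter sequences can be padded with edits that change nothing, so

$$|\mathrm{Near}(h)|\le2^{\omega t}.$$

**One Call.** Suppose that the post-condition for $a,g,o$ has a disjunct with ghost value $g'$ and freed-cell assertion $F$. We claim that, for every $h'\in R(a\cdot o,g')$, the set $R(a,g)$ meets $\mathrm{Near}(h')$.

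By (I4), $F$ is satisfied by a block of $j$ freed cells placed directly above $\mathrm{dom}(h')$. By ISL-validity, some run from a heap $h\in R(a,g)$ ends in $h'$ together with this block. By (I2), $h$ has no freed cells, so the run frees all $j$ of them, and $j\le t$. Domains never shrink, so $\mathrm{dom}(h)\subseteq\Omega(h')$.

Every address at which $h$ and $h'$ differ was mutated, allocated or freed, so there are at most $t$ of them. By (I2), each cell of $h$ holds a word, null or an element of $\Omega(h')$. Hence $h\in\mathrm{Near}(h')$.

**Many Calls.** Choose $u=o_1\cdots o_m$ and $b$ such that $X=\{a:a\cdot u=b\}$ has $2^{e(m)}$ elements. For each $g\in G_b$, fix one heap $h^g\in R(b,g)$.

Take $a_0\in X$ and any $g_0\in G_{a_0}$. By (I1), we can choose successive disjuncts along $u$, obtaining pairs $(a_i,g_i)$ with $a_m=b$. Put $h_m=h^{g_m}$. Applying the claim backwards gives

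$$h_{i-1}\in R(a_{i-1},g_{i-1})\cap\mathrm{Near}(h_i)\qquad(i=m,\dots,1).$$

If the exposure is $k$, then $h_0$ lies in a set of at most $2^{k+\omega tm}$ heaps that does not depend on $a_0$. By (I1), different values $a_0$ give different heaps $h_0$. Thus $e(m)\le k+\omega tm$ for every $m$. ∎

## B Exact Construction: Proof of Proposition 5

**Forward Steps.** We show that $\mathsf{forward}(\ell)$ takes a valid configuration of value $a$ to a valid configuration of value $a\cdot\ell$.

If $j=3N$, then (V2) gives $u'=\mathrm{short}(u)$. The exchange preserves the value, and leaves $j=0$ and a spare log of length $7N$. In every case, step 2 then increases $j$ by one and applies $\ell$ to the value.

If the new $j$ is at most $N$, popping seven letters establishes (V1), and also (V2) when $j=N$. Otherwise $|u|>5N$, so $\mathrm{short}(u)$ is available by (L1). It extends the previous shortened log and has length $N+j\ge2(j-N)$. Pushing its next two letters establishes (V2).

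**Backward Steps.** Let $C'$ be valid, with last live letter $\ell$ and index $j$. We show that the successful results of $\mathsf{backward}$ are exactly the valid configurations $C$ that $\mathsf{forward}(\ell)$ takes to $C'$.

First, let $C$ be a successful result.

- If $j>N$, the spare log of $C$ has length $2(j-1-N)\le N+j-1$. It is therefore still a prefix of the shortened live log, and $C$ is valid. The forward step restores the removed letters.
- If $1<j\le N$, the spare log of $C$ has length $7(N-j+1)$, which is all that validity requires. The forward step restores $\ell$ and removes the seven guesses.
- If $j=1$, steps 1 and 2 leave logs of lengths $4N$ and $7N$. The test says precisely that the exchanged configuration satisfies (V2) at index $3N$. The forward step exchanges the logs again, restores $\ell$ and removes the guesses.

Conversely, suppose that $\mathsf{forward}(\ell)$ takes a valid $C$ to $C'$. Then $\mathsf{backward}$ retraces it by guessing the letters that were popped, if any. An exchange occurred exactly when $C'$ has index $1$, and in that case the test succeeds by (V2) for $C$.

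**Memory and Cost.** The heap of a configuration holds its two blocks, the live bit, two counters, and $O(t)$ scratch cells that are zero between calls. For each block, a counter records the number of cells at which the first $4N$ letter positions of its log array differ from the other block's array for $\mathrm{short}$.

The counters are functions of the configuration, and can be maintained at constant cost per write. The test in $\mathsf{backward}$ checks that one counter is zero. A call thus makes constantly many pushes, pops and tests. It always terminates and costs $O(t)$.

Let $R(a)$ consist of the heaps of valid configurations of value $a$. These sets are disjoint by (L1). Each is non-empty: follow a code for $a$ by $3N+1$ skips, and take any spare log of length $7(N-1)$.

**SL-Validity.** Start $f_o$ at value $a$. It returns $\mathrm{res}(a,o)$. A forward step ends at value $a\cdot o$. A successful backward step ends in a valid configuration of some value $b$, at which an undo operation for $o$ succeeds and yields $a$. By Def. 4, $b=a\cdot o$.

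**ISL-Validity.** Let $C$ be any valid configuration of value $b=a\cdot o$. Choose a letter $\ell$ denoting an undo operation for $o$ that succeeds at $b$ and yields $a$. Let $C'$ be the result of $\mathsf{forward}(\ell)$ on $C$. Then $C'$ is valid, has value $a$, and permits $f_o$ to try $\mathsf{backward}$. One such run ends in $C$. ∎

## C Upper Bounds: Proofs

### C.1 Proof of Lemma 6

Put $\beta=2\Delta2^\tau$ and

$$Z(b)=\sum_{m\ge0}\beta^{-m}\,\big|\{(a,u):|u|=m,\ a\cdot u=b\}\big|.$$

The term for $m=0$ is $1$. Since $e(m)\le\kappa(\tau)+\tau m$, the term for $m$ is at most $\beta^{-m}\Delta^m2^{\kappa(\tau)+\tau m}=2^{\kappa(\tau)-m}$. Hence $1\le Z(b)\le2^{\kappa(\tau)+1}$. Separating the last operation of $u$ gives

$$Z(b)=1+\beta^{-1}\sum_{(a,o):\,a\cdot o=b}Z(a).$$

Let $G_b$ have $\lceil Z(b)\rceil$ elements, which is within the stated bound. The number of triples $(a,g,o)$ with $g\in G_a$ and $a\cdot o=b$ is

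$$\sum_{(a,o):\,a\cdot o=b}\lceil Z(a)\rceil\ \le\ 2\beta\,(Z(b)-1)\ \le\ 2\beta\,|G_b|.$$

Distribute these triples among the elements $g'\in G_b$, at most $2\beta=4\Delta2^\tau$ to each. Define $(a,g)\cdot o=(b,g')$ accordingly. ∎

### C.2 Proof of Theorem 7

Apply Lem. 6 with $\tau=wt$. Let $\tilde D$ be the resulting type, with the results of $D$, and let $\tilde A$ be its set of values. If $\kappa(wt)=0$, then $e(1)\le wt$, so we take $\tilde D=D$ instead. In both cases $\log|\tilde A|\le2\log|A|+2$.

Let $o^{-1}_z$ move to the $z$-th predecessor under $o$, failing if there is none. There are $2^{O(wt)}$ operations and undo operations, so letters of $\Theta(t)$ cells suffice. Take letters of at least $t$ cells and $N=\max(1,\lceil\log|\tilde A|/(wt)\rceil)$. Choose any surjection $\mathrm{dec}$ and any $c$ with $\mathrm{dec}(c(p))=\mathrm{val}(p)$.

The block $M(u)$ contains the length, a log array and an array for $\mathrm{short}$, with unused cells zero. A push at position $q$ updates the length and stores the letter. In addition:

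- if $4N<q\le5N$, it writes letter $q-4N$ of $c(p)$ into the second array, where $p$ comprises the first $4N$ letters;
- if $q>4N$, it copies the pushed letter to position $q-3N$ of the second array.

A pop restores the length and zeroes the same cells. This gives (L1) and (L2) with $O(t)$ writes. The letters of $c(p)$ and the answers in (L3) are functions of finitely many possible block contents. They can be computed by lookups and conditionals, without writes.

Prop. 5 gives an EX interface for $\tilde D$ with exposure $0$ and space $O(Nt)=O(t+(\log|A|)/w)$. Reading its value $(a,g)$ as an abstract value and a ghost value gives an EX interface for $D$. Its exposure is at most $\lceil\kappa(wt)\rceil+1\le\kappa(wt)+2$, and is $0$ when $\tilde D=D$. ∎

### C.3 Proof of Theorem 8

Let $\mathrm{dec}(u)=a_0\cdot u$, which is surjective by assumptions 1 and 3. Let $c(p)$ be the output of the rebuilding procedure on the representation reached by $p$, padded with skips.

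The block holds the length and arrays of (L1), two copies of the implementation, and a *journal* with a segment of $O(t)$ cells for each log position. For the empty log, both copies hold the initial representation and everything else is zero.

A push at position $q$ updates the length, stores the letter, runs it on the first copy, and records its result in segment $q$. In addition:

- if $q\le4N$, it runs the letter on the second copy;
- if $4N<q\le5N$, it runs the next $t$ steps, if any, of the rebuilding procedure on the second copy, keeping that procedure's registers in the block and sending its output to the first $N$ positions of the array for $\mathrm{short}$;
- if $q>4N$, it copies the letter to position $q-3N$ of that array.

Rebuilding finishes by position $5N$, and unused output positions already denote skip. This gives (L1).

For every write outside the journal, the push records the offset and old contents in segment $q$. A pop restores these cells in reverse order and zeroes the segment. The block therefore depends only on the current log, and (L2) holds in time $O(t)$.

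For (L3), the result of the last letter is in the journal. To obtain $\mathrm{res}(\mathrm{val}(u),o)$, run $o$ on the first copy using one extra journal segment, and restore it. The block has $O(s+Nt)$ cells, so Prop. 5 completes the proof. ∎

## D Strict Exactness: Proof of Theorem 9

### D.1 Lower Bound

If $2k+3>n$, then $k+1\ge n/2$ and the bound is immediate. Assume that $2k+3\le n$.

We use the Gabber–Galil theorem [6] in the form of [8, Thm. 8.2]. For every modulus, the 8-regular graph defined by our updates has second-largest adjacency eigenvalue at most $5\sqrt2$. In particular, it is connected.

Let $P$ be the symmetric transition matrix that does nothing with probability $1/2$, and otherwise applies a uniformly chosen update. On vectors orthogonal to the constants, its eigenvalues lie in $[0,\lambda]$, where $\lambda=(8+5\sqrt2)/16$ and $\lambda^{12}<1/2$.

**Fixing the Addresses.** Each value has at most $2^k$ representations, so only finitely many addresses occur in representations. Consider runs whose allocations avoid all of those addresses. By (I3) and SL-validity, such a run exists for each call and ends in a representation together with freed cells. The domain of this representation is contained in that of the starting heap.

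Fix a representation $h_0$. Let $H(a)$ be the set of representations of $a$ whose domains lie in $\mathrm{dom}(h_0)$. By connectivity, every $H(a)$ is non-empty. View these heaps as strings indexed by $\mathrm{dom}(h_0)$, over an alphabet of at most $2^{w+2}$ symbols, one of which means absent.

Write $d$ for Hamming distance. For every $h\in H(a)$ and every update $o$, some $h'\in H(a\cdot o)$ has $d(h,h')\le t$. A ball of radius $r=n/\omega$ contains at most $2^{\omega r}=2^n$ strings.

**The Kernel.** Put $K=3(k+1)$, $L=12K$ and $\rho=2^{-K/r}$. Define

$$S(a,b)=\sum_{h\in H(a)}\ \sum_{h'\in H(b)}\rho^{\,d(h,h')}.$$

The matrix $(\rho^{d(h,h')})$ on all strings is a tensor power of $(1-\rho)I+\rho J$, where $J$ is an all-ones matrix. It is therefore positive semidefinite, and so is $S$.

If $P^L(a,b)>0$, then some heaps in $H(a)$ and $H(b)$ are at distance at most $tL$. All terms of $S$ are non-negative, so

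$$\rho^{\,tL}\ \le\ \frac1{|A|}\sum_{a,b}P^L(a,b)\,S(a,b).\tag{1}$$

Write $P^L=J/|A|+E$, where $0\preceq E\preceq2^{-K}I$. As $S$ is positive semidefinite, the right side of (1) is at most

$$\frac1{|A|^2}\sum_{a,b}S(a,b)\ +\ \frac{2^{-K}}{|A|}\,\mathrm{tr}(S).\tag{2}$$

Since $S(a,a)\le2^{2k}$, the second term is at most $2^{2k-K}$.

For the first term, the sets $H(a)$ are disjoint and together contain at most $2^k|A|$ heaps. For each heap, at most $2^n$ heaps lie within distance $r$, and every other heap contributes at most $\rho^r=2^{-K}$. As $|A|=2^{2n}$, the first term is at most $2^{k-n}+2^{2k-K}$.

We have $2k-K=-k-3$ and $k-n\le-k-3$. Combining (1) and (2) gives

$$\rho^{\,tL}\ \le\ 3\cdot2^{-k-3}\ \le\ 2^{-k-1}\ =\ \rho^{\,r/3}.$$

Thus $tL\ge r/3$. Substituting $L=36(k+1)$ yields $t(k+1)\ge n/(108\,\omega)$. ∎

### D.2 Upper Bound

Encode a value in $N=\lceil2n/(wt)\rceil$ chunks of at most $t$ cells each. The heap holds two areas for such encodings, a clock modulo $6N$, and a circular buffer of the last $3N$ updates, indexed by the clock modulo $3N$. The ghost value comprises the clock and the buffer. It has $6N\cdot8^{3N}$ possibilities, so the exposure is $O(N)$.

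Updates are permutations. The current value and any ghost value therefore determine the value $a_i$ from $i$ updates ago, for $0\le i\le3N$. Write the clock as $qN+j$, with $0\le j<N$. The predicate requires that:

- area $(q+1)\bmod2$ holds the encoding of $a_{j+N}$;
- area $q\bmod2$ holds the first $j$ chunks of $a_j$ and the remaining chunks of $a_{j+2N}$.

These requirements determine the heap, so the predicate is strictly exact. The heap also determines the current value, by replaying the buffer from the complete area.

An update writes chunk $j+1$ of $a_j$ into area $q\bmod2$, writes one buffer slot, and advances the clock. If $j+1<N$, this preserves both requirements directly. If $j+1=N$, the completed area now holds the value from $N$ updates ago, and the other holds the value from $2N$ updates ago. These are the requirements for the new clock. A query writes nothing.

Each call makes $O(t)$ writes and takes the single heap of its pre-condition to the single heap of its post-condition. Its specification is thus valid in both logics. ∎

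## E Union–Find: Proof of Theorem 11

**Lower Bound.** For $1\le r\le n$, there are $r^{n-r}$ partitions with exactly $r$ classes that separate $1,\dots,r$. The sequence $\mathtt{union}(1,2),\dots,\mathtt{union}(1,r)$ takes all of them to the one-class partition. Hence

$$e(r-1)\ge(n-r)\log r.$$

For $\log n\le\tau\le n$, take $r=\lceil n/\tau\rceil$. Then $\tau(r-1)\le n$ and $r\log r=O(n)$, so $\kappa(\tau)\ge n\log(n/\tau)-O(n)$. The same bound is trivial for $\tau>n$. Thm. 3, with $\tau=\Theta(t\log n)$, gives the first claim.

Taking $r=2$ gives $e(1)\ge n-2$. Exposure $0$ therefore requires at least $(n-2)/\omega$ writes.

**Upper Bound.** We may assume $t\ge2$. Divide each class into *sealed* groups, of sizes in $[t,2t)$, and at most one *open* group, of size below $t$. Initially all groups are open singletons. Each element stores the least element of its group and its successor in the group's sorted order.

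The sealed groups of a class form a union-by-size tree. The least element of each sealed group stores its parent group and its subtree size, with a root being its own parent. If a class has both a tree and an open group, the root and the open group point to each other. All unused fields are zero.

Finding the root and open group of a class takes time $O(\log n)$. A union of different classes links their trees, if both exist, and merges their open groups, if both exist. If the merged group has at least $t$ elements, it is sealed and linked as a one-node tree. The pointers between root and open group are then reset. Fewer than $2t$ elements are relabelled, so the time is $O(t+\log n)=O(t)$.

The ghost value records the sealed groups and their forest, and $G_a$ contains the ghost values reachable with partition $a$. The partition and ghost value determine the open groups, and hence every field. The predicate is therefore strictly exact. As the library is deterministic and terminating, each specification relates one heap to its unique successor, and is valid in both logics.

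There are at most $n/t$ sealed groups. There are thus at most $(n/t+1)^n$ choices of groups and $(n/t+1)^{n/t}$ choices of forest. Since $\log n\le t\le n$, the exposure is at most $n\log(n/t)+O(n)$. ∎
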